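# Information Relaxation Bounds of Optimal Width for Infinite Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Haugh (2017) bound the optimal cost of a discounted Markov decision process from below by applying information relaxations to reformulations that keep the inner problems small. Their duality theorem gives a tight bound for the ideal penalty but does not quantify the gap for other penalties. We extend the theorem to reformulations whose inner problems have at most $N$ states per period, and we determine the best worst-case gap at each $N$. We construct a reformulation, independent of the costs, that gives a valid bound for every bounded generating function. Its gap per period is at most the oscillation of that function's error times $\sqrt{2\kappa\log(2m)/N}$, once $N\ge512\kappa\log(2m)$. Here $m$ is the number of actions and $\kappa$ measures the overlap of the transition laws. Over long horizons, no reformulation chosen independently of the costs improves this rate by more than an absolute constant. We also replace the subsolution requirement for weak duality by a necessary and sufficient condition, and we derive lower bounds for average cost problems from finite inner problems.

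*Keywords:* infinite horizon dynamic programs, information relaxations, stochastic mesh, average cost.

## 1. Introduction

Large stochastic dynamic programs (DPs) are usually handled with heuristic policies, and a lower bound on the optimal cost shows how much such a policy could still be improved. Information relaxations produce lower bounds by simulation. The decision maker sees the future, pays a penalty for using it, and solves an "inner problem" in each scenario.

The inner problem may have as many states as the original DP. Brown and Haugh (2017; hereafter BH) address this by changing the state transitions and compensating with likelihood ratios, which can reduce the inner problem to one state per period. Their main result (Theorem 4.1 in the April 2016 version, whose numbering we use) concerns penalties generated by an approximate value function $v$. The bound is valid if the new transitions cover the old ones or if $v$ is a subsolution. It is tight if $v$ is the optimal value function $v^\star$.

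In practice $v$ is imperfect, and what the user can choose is the size of the inner problem. In this paper, we ask how much of the error in $v$ can be removed by an inner problem with $N$ states per period. We call $N$ the *width*.

Likelihood ratios are poorly suited to this task over long horizons. A clairvoyant decision maker can select actions with small ratios and so erase future costs. We show that the improvement over $v$ can then stay bounded as the discount factor $\delta$ approaches one, while the gap to be closed may grow like $1/(1-\delta)$.

Our main result, Theorem 3.1, contains the duality theorem of BH and strengthens it in three ways.

1. It identifies exactly which functions $v$ give a valid bound under every reformulation. In particular, $v\le v^\star$ suffices.
2. It gives a quantitative form of strong duality for *every* $v$. A single reformulation of width $N$ multiplies the error of the penalty by a factor of order $\sqrt{\kappa\log m/N}$ per period. The factor does not involve $\delta$, and no mixing or smoothness is required.
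3. It shows that this factor is optimal simultaneously in $N$, the number of actions $m$, and the overlap coefficient $\kappa$.

The same construction yields bounds for average cost problems with a finite overlap coefficient. BH list average costs as a direction for future research.

### 1.1. Literature Review and Outline

The general duality theory is due to Brown, Smith, and Sun (2010), and action-independent changes of measure go back to Rogers (2007). Ye, Zhu, and Zhou (2014) simplify inner problems by Lagrangian relaxation. Chen et al. (2020) close the gap in finite horizon problems by iterating on the penalty. We hold the penalty fixed and vary the reformulation.

The closest methods sample several successors per period. Conditional sampling gives valid and consistent lower bounds (Shapiro 2003; see also Kearns, Mansour, and Ng 2002), but its trees grow exponentially with the horizon. The stochastic mesh of Broadie and Glasserman (2004) has fixed width and a one-sided bias, but its basic likelihood ratio weights have the defect described above. Rust (1997) and Belomestny, Schoenmakers, and Zorina (2025) divide the weights by their sum. The latter obtain an error of order $T^2/\sqrt N$ over $T$ periods for Lipschitz densities bounded away from zero, and they allow continuous actions. Dividing by the sum biases the weights, however, so the lower bound guarantee is lost. Our weights are both unbiased and normalized. We know of no earlier matching upper and lower bounds on the duality gap at a given width.

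Several ingredients are borrowed. The coefficient $\kappa$ is a version of the max-Doeblin coefficient (Makur and Singh 2023). In reinforcement learning it is called pushforward coverability, and Krishnamurthy, Li, and Sekhari (2025) use it to build small approximating models. Shared rejection sampling is a known rounding device (Young 2000, Kleinberg and Tardos 2002). Lemma A.1 adapts the two-solution rounding of Jain and Vazirani (2001) and is related to the size approximations of Young (2025). Lemma A.3 is a Sudakov-type inequality for random signs (Talagrand 1993). We prove it with the posterior median scheme of Horstein (1963); Liu and Zadik (2026) develop a Bayesian approach to such inequalities. Section 4 uses the endpoint estimator of Robson and Whitlock (1964) in a sampled version of the bound of Odoni (1969).

Section 2 sets up the model. Section 3 gives the construction and the duality theorem. Section 4 treats finite inner problems and average costs, and Section 5 concludes. The longer proofs are in Appendix A.

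## 2. Problem Formulation

### 2.1. The Primal Dynamic Program

We use the model of BH. The state space $\mathbb X$ is countable, the action sets $A(x)$ are finite, and the initial state is $x_0$. Transitions have probabilities $p(y|x,a)$, the costs $c(x,a)$ are bounded, and $\delta\in(0,1)$. We write $Pg(x,a)=\sum_y p(y|x,a)g(y)$ and $m=\sup_x|A(x)|$. The optimal value function is bounded and solves $v^\star(x)=\min_a\{c(x,a)+\delta Pv^\star(x,a)\}$. We call a minimizing action *optimal*.

Let $\mathcal V$ be the set of bounded functions on $\mathbb X$, with supremum norm $\|\cdot\|$. For $v\in\mathcal V$, define the *residual* and the *error* by
$$r(x,a)=c(x,a)+\delta Pv(x,a)-v(x),\qquad u=v^\star-v .$$
Then
$$u(x)=\min_{a\in A(x)}\{r(x,a)+\delta Pu(x,a)\}.\tag{1}$$
The function $v$ is a *subsolution* if $r\ge0$, which implies $v\le v^\star$.

### 2.2. Reformulations and Information Relaxations

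A *reformulation* $K$ consists of a filtration $\mathbb F=\{\mathcal F_t\}$, with $\mathcal F_0$ trivial, and $\mathcal F_{t+1}$-measurable weights $K_t(y|x,a)\ge0$. Each *row* $K_t(\cdot|x,a)$ has finite support, and
$$\bar K_t(y|x,a):=\mathbb E[K_t(y|x,a)\mid\mathcal F_t]\le p(y|x,a).\tag{2}$$
We define $K_tg$ and $\bar K_tg$ in the same way as $Pg$.

Let $S_0=\{x_0\}$, and let $S_{t+1}$ be the union of the supports of the rows with $x\in S_t$. These are the states of the inner problem, and only their rows matter. We say that $K$:

- has *width $N$* if $|S_t|\le N$ almost surely for all $t$;
- *covers* $p$ if (2) is an equality for $x\in S_t$;
- is *normalized* if each row with $x\in S_t$ sums to one.

By (2), a normalized reformulation covers $p$.

A *relaxation* is a filtration $\mathbb G$ with $\mathcal G_t\supseteq\mathcal F_t$. A policy $\alpha\in\mathcal A_{\mathbb G}$ specifies a $\mathcal G_t$-measurable action $\alpha_t(x)\in A(x)$ for each $t$ and $x$. It generates weights
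$$\Phi_0^\alpha(y)=\mathbb 1\{y=x_0\},\qquad \Phi_{t+1}^\alpha(y)=\sum_x\Phi_t^\alpha(x)K_t(y|x,\alpha_t(x)).$$
The penalized cost and the resulting bound are
$$J(\alpha)=v(x_0)+\sum_{t\ge0}\delta^t\sum_x\Phi_t^\alpha(x)\,r(x,\alpha_t(x)),\qquad L^{\mathbb G}(v,K)=\inf_{\alpha\in\mathcal A_{\mathbb G}}\mathbb E[J(\alpha)].\tag{3}$$
A divergent series is read as its lower limit, and an expectation is $-\infty$ if the negative part is not integrable. We write $L(v,K)$ for the perfect information bound, which is the smallest of these bounds.

This framework includes that of BH. They draw one successor $Y$ from a law $q_t(\cdot|x,a)$ that may include an absorbing state. Put
$$K_t(y|x,a)=\frac{p(y|x,a)}{q_t(y|x,a)}\,\mathbb 1\{y=Y\},$$
with a zero row on absorption. Then $\bar K_t=p\,\mathbb 1\{q_t>0\}$, and $\delta^t\Phi_t^\alpha$ places their cumulative likelihood ratio on the current state. After the terms in $v$ are telescoped, the right side of their inequality (15) is $L^{\mathbb G}(v,K)$. Their uncontrolled formulations have width one.

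### 2.3. A Limitation of Likelihood Ratios

**Proposition 2.1 (Bounded Improvement).** *Suppose that, for some $\theta>0$, all $t$ and all $x\in S_t$,*
$$\mathbb E\big[\min_aK_t\mathbf 1(x,a)\mid\mathcal F_t\big]\le1-\theta .$$
*Then $L(v,K)\le v(x_0)+\|r\|/\theta$ for every $\delta$.*

*Proof.* In each state choose the action with the smallest row sum. The resulting $\Phi_t^\alpha$ is $\mathcal F_t$-measurable, so its expected total weight is at most $(1-\theta)^t$. Now sum over $t$ in (3). □

At width one, $\min_aK_t\mathbf 1(x,a)=\sum_y\min_aK_t(y|x,a)$. The proposition therefore applies to every uncontrolled formulation if $\sum_y\min_ap(y|x,a)\le1-\theta$ in all states. This is consistent with the queueing experiments of BH, where the fraction of the gap that is closed falls as $\delta$ rises.

A wider mesh only postpones the problem. Suppose two actions have fixed transition laws with disjoint supports. Sample $N$ states from their average $q$ and use weights $p/(Nq)$. The row sums are $1\pm Z$, where $Z$ is an average of $N$ random signs. Hölder's inequality and the fourth moment give $\mathbb E|Z|\ge(3N)^{-1/2}$. An improvement of order $\|r\|/(1-\delta)$ thus requires $N$ of order at least $(1-\delta)^{-2}$.

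## 3. Duality with Reformulations of Bounded Width

### 3.1. Sharing Samples Across States and Actions

Let $\mathbb X_t$ be the set of states reachable from $x_0$ in exactly $t$ steps. By (2), $S_t\subseteq\mathbb X_t$ almost surely. Define the *overlap coefficient*
$$\kappa_N=\sup_{t\ge0}\ \sup_{S\subseteq\mathbb X_t,\ 1\le|S|\le N}\ \sum_y\ \max_{x\in S,\,a\in A(x)}p(y|x,a).\tag{4}$$
It lies between $1$ and $mN$, and it is small when the transition laws overlap heavily.

Given $S_t$ with $|S_t|\le N$, let $q(y)$ be proportional to $\max_{x\in S_t,a}p(y|x,a)$. Then $p(y|x,a)\le\kappa_Nq(y)$ for $x\in S_t$. Using fresh randomness, we generate the rows as follows.

(a) Draw $\lceil N/2\rceil$ independent proposals from $q$, common to all rows.

(b) Row $(x,a)$ accepts a proposal $y$ with probability $p(y|x,a)/(\kappa_Nq(y))$, independently across proposals. The row is the empirical distribution of its accepted proposals.

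(c) A row that accepts nothing places weight one on a *reserve state*. This state has law $p(\cdot|x,a)$ and is independent of steps (a) and (b).

Proposition A.1 shows that the reserve states can be coupled so that $|S_{t+1}|\le N$ always holds.

### 3.2. Duality Results

We measure the error of $v$ by its variation across the possible outcomes of a single decision:
$$\operatorname{osc}(u)=\sup_{x,a}\ \sup\{u(y)-u(z):\ p(y|x,a)>0,\ p(z|x,a)>0\}.$$
This is at most $\operatorname{span}(u)=\sup u-\inf u$.

**Theorem 3.1 (Duality Results with Bounded Width).**

*(i) Weak duality. If $K$ covers $p$, or if $v\le v^\star$, then $L^{\mathbb G}(v,K)\le v^\star(x_0)$ for every $\mathbb G$. A function $v\in\mathcal V$ satisfies this inequality for all $x_0$, $K$ and $\mathbb G$ if and only if every state has an optimal action whose possible successors $y$ all satisfy $v(y)\le v^\star(y)$.*

*(ii) Strong duality through the penalty. For every $K$ and $\mathbb G$, $L^{\mathbb G}(v^\star,K)=v^\star(x_0)$, and this value is attained almost surely.*

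*(iii) Strong duality through the reformulation. Suppose $N\ge512\,\kappa_N\log(2m)$. There is a normalized reformulation $K$ of width $N$, depending only on $p$, $x_0$ and $N$, such that for all bounded costs, all $\delta$, all $v\in\mathcal V$ and all $\mathbb G$,*
$$0\ \le\ v^\star(x_0)-L^{\mathbb G}(v,K)\ \le\ \frac{\delta}{1-\delta}\,\operatorname{osc}(v^\star-v)\,\sqrt{\frac{2\kappa_N\log(2m)}{N}}.\tag{5}$$

*(iv) Optimality. There is an absolute constant $c_0>0$ with the following property. For all $m\ge2$, $\kappa\ge2$, $N\ge1$ and $\delta\in(0,1)$, there is a transition law with at most $m$ actions per state and $\kappa_N\le\kappa$ such that every reformulation $K$ of width $N$ has*
$$v^\star(x_0)-L(0,K)\ \ge\ c_0\,\frac{\delta^{\log_2\kappa}}{1-\delta}\,\min\left\{1,\sqrt{\frac{\kappa\log m}{N}}\right\}\tag{6}$$
*for some cost function with $0\le c\le2$ and $\operatorname{osc}(v^\star)\le1$.*

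Parts (i) and (ii) imply Theorem 4.1 of BH. The criterion in (i) holds for every lower bound on $v^\star$, whether or not it satisfies the Bellman inequality.

Parts (iii) and (iv) are the main contribution. If $\delta\ge1-1/\log_2(2\kappa)$, then $\delta^{\log_2\kappa}\ge1/e$, and (5) and (6) agree up to an absolute constant. Below the threshold on $N$ in (iii), the gap in (6) is of order $1/(1-\delta)$, which is also the order achieved by the trivial bound $v^\star\ge0$. Hence the order of the threshold cannot be improved either.

Part (iv) allows reformulations that are unnormalized, fail to cover $p$, or adapt to earlier samples. It also uses a subsolution, namely $v=0$. It does not address reformulations designed with knowledge of the costs.

### 3.3. Quality of the Bounds

By (5), a gap of $\zeta\operatorname{osc}(v^\star-v)$ per period, with $\zeta\le1$, needs width of order $\kappa_N\log(2m)/\zeta^2$ at any discount factor. The coefficient can be small on an infinite state space.

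- If $p(\cdot|x,a)\le Cq$ for a fixed probability law $q$, then $\kappa_N\le C$.
- The rank of the transition matrix bounds $\kappa_N$. Indeed, from any finite set of its rows choose a basis of maximal volume. By Cramer's rule, each row is a combination of the basis rows with coefficients in $[-1,1]$. The sum of the basis rows therefore dominates them all.
- For each finite $F\subseteq\mathbb X$, we have $\kappa_N\le|F|+mN\sup_{x,a}p(\mathbb X\setminus F|x,a)$. If $m<\infty$ and the transition laws are tight, then $\kappa_N=o(N)$. The bounds then converge to $v^\star(x_0)$ for every $v\in\mathcal V$.

For sparse transitions on a very large state space, as in the queueing model of BH, $\kappa_N$ is proportional to $N$ at practical widths and (iii) does not apply. Part (iv) shows that a guarantee in this regime needs further structure or knowledge of the costs.

## 4. Finite Inner Problems and Average Costs

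The reformulation in Theorem 3.1(iii) can be terminated at an absorption time, as in BH. From period $T$ onward, multiply $K_t$ by $\chi_t/\delta$, where the $\chi_t$ are independent Bernoulli variables with mean $\delta$. The inner problem is then almost surely finite, and the bound remains valid. The right side of (5) increases by at most $\delta^T(\|u\|+\|r\|/(1-\delta))$, as shown in the appendix.

The length of this inner problem still grows as $\delta\to1$. To avoid that, suppose
$$\bar\kappa:=\sum_y\sup_{x,a}p(y|x,a)<\infty,\qquad N\ge512\,\bar\kappa\log(2m),$$
and allow $\delta\in(0,1]$. Let $q(y)=\sup_{x,a}p(y|x,a)/\bar\kappa$. Generate rows as in Section 3.1 with this $q$, with $\bar\kappa$ in place of $\kappa_N$, and with independent reserve states. This defines rows at every state, independently across periods, although they need only be generated when reached.

Fix $T\ge1$ and consider the recursion
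$$U_T=0,\qquad U_t(x)=\min_{a\in A(x)}\{r(x,a)+\delta K_tU_{t+1}(x,a)\}.\tag{7}$$
Evaluate $U_0$ at $\ell=\lceil\bar\kappa\rceil+1$ states drawn from $q$, independently of each other and of the rows. Let $U_{(1)}\le U_{(2)}$ be the two smallest of these $\ell$ values. Set
$$H=\sum_{t<T}\delta^t,\qquad \hat\rho=\frac{2U_{(1)}-U_{(2)}}{H},\qquad \varepsilon=\sqrt{\frac{2\bar\kappa\log(2m)}N},\qquad \Delta=\varepsilon+\frac{1+\varepsilon\log\ell}{H}.$$

**Theorem 4.1 (Duality Results with Finite Inner Problems).** *The calculation of $\hat\rho$ involves at most $N$ states per period in expectation. For every $v\in\mathcal V$, the following hold.*

*(i) Average costs. Let $\delta=1$. Every nonanticipative policy, from every initial state, satisfies*
$$\liminf_{t\to\infty}\frac1t\,\mathbb E\sum_{j<t}c(x_j,a_j)\ \ge\ \mathbb E[\hat\rho].$$
*If $\rho^\star+h(x)=\min_a\{c(x,a)+Ph(x,a)\}$ for a constant $\rho^\star$ and some $h\in\mathcal V$, then*
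$$0\le\rho^\star-\mathbb E[\hat\rho]\le3\Delta\operatorname{span}(h-v),$$
*and $\hat\rho=\rho^\star$ almost surely when $v=h$.*

*(ii) Discounted costs. Let $\delta<1$ and $\hat v=v(x_0)+\min_ar(x_0,a)+\delta\hat\rho/(1-\delta)$. Then*
$$0\le v^\star(x_0)-\mathbb E[\hat v]\le\frac{4\delta\Delta}{1-\delta}\operatorname{span}(v^\star-v).$$

The validity of the average cost bound requires no recurrence assumption. For $\zeta\le1$, a gap of $\zeta\operatorname{span}(h-v)$ is achieved with $N=O(\bar\kappa\log(2m)/\zeta^2)$ and $T=O(1/\zeta+\log\ell)$.

## 5. Conclusion

An imperfect penalty can be offset by a wider inner problem, and Theorem 3.1 gives the optimal worst-case rate for this exchange over long horizons. Unbiased weights preserve the lower bound, and normalized weights prevent the decision maker from erasing future costs. Together these properties also carry the method to average costs.

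Three questions remain. The coupling that enforces the width limit surely uses a distribution that may be hard to compute, whereas the explicit version in Section 4 controls only the expected width. Reformulations that use the costs may do better than (6). Finally, we have not optimized the constants or tested the method numerically.

## References

Belomestny, D., J. Schoenmakers, V. Zorina. 2025. Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. *Journal of Complexity* 88 101932.

Broadie, M., P. Glasserman. 2004. A stochastic mesh method for pricing high-dimensional American options. *Journal of Computational Finance* 7(4) 35-72.

Brown, D.B., M.B. Haugh. 2017. Information relaxation bounds for infinite horizon Markov decision processes. *Operations Research* 65(5) 1355-1379.

Brown, D.B., J.E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58(4) 785-801.

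Chen, N., X. Ma, Y. Liu, W. Yu. 2020. Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.

Horstein, M. 1963. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* 9(3) 136-143.

Jain, K., V.V. Vazirani. 2001. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* 48(2) 274-296.

Kearns, M., Y. Mansour, A.Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49 193-208.

Kleinberg, J., É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM* 49(5) 616-639.

Krishnamurthy, A., G. Li, A. Sekhari. 2025. The role of environment access in agnostic reinforcement learning. *Conference on Learning Theory*.

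Liu, J., I. Zadik. 2026. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

Makur, A., J. Singh. 2023. Doeblin coefficients and related measures. arXiv:2309.08475.

Odoni, A.R. 1969. On finding the maximal gain for Markov decision processes. *Operations Research* 17(5) 857-860.

Robson, D.S., J.H. Whitlock. 1964. Estimation of a truncation point. *Biometrika* 51 33-39.

Rogers, L.C.G. 2007. Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization* 46 1116-1132.

Rust, J. 1997. Using randomization to break the curse of dimensionality. *Econometrica* 65(3) 487-516.

Shapiro, A. 2003. Inference of statistical bounds for multistage stochastic programming problems. *Mathematical Methods of Operations Research* 58 57-68.

Talagrand, M. 1993. Regularity of infinitely divisible processes. *Annals of Probability* 21(1) 362-432.

Ye, F., H. Zhu, E. Zhou. 2014. Weakly coupled dynamic program: Information and Lagrangian relaxations. arXiv:1405.3363.

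Young, N.E. 2000. K-medians, facility location, and the Chernoff-Wald bound. *ACM-SIAM Symposium on Discrete Algorithms* 86-95.

Young, N.E. 2025. An improved approximation algorithm for k-median. arXiv:2511.12230.

## A. Proofs

### A.1. Preliminary Results

**Lemma A.1.** *Let $Z$ be a finite random vector of states, and let $D$ be its number of distinct entries. There is a random vector $Z'$ with the same one-dimensional marginals that always has at most $2\mathbb E[D]+1$ distinct entries.*

*Proof.* The laws on the support of $D$ with mean $\mathbb E[D]$ form a polytope whose extreme points have at most two atoms. The law of $D$ is therefore a mixture of laws that put mass $1-\theta$ on some $d_0$ and mass $\theta$ on some $d_1\ge d_0$, with $(1-\theta)d_0+\theta d_1=\mathbb E[D]$.

Draw a component of this mixture. For $j=0,1$, draw $Z^j$ from the law of $Z$ given $D=d_j$. Choose a uniform subset of the $d_1$ values of $Z^1$, with its size equal to $\lfloor\theta d_1\rfloor$ or $\lceil\theta d_1\rceil$ and with mean size $\theta d_1$. Set $Z_i'=Z_i^1$ if that value is in the subset, and $Z_i'=Z_i^0$ otherwise.

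Given the component, $Z^0$ and $Z^1$, each coordinate is taken from $Z^1$ with probability $\theta$. The marginals are thus preserved. The number of distinct entries is at most $d_0+\theta d_1+1\le2\mathbb E[D]+1$. □

**Proposition A.1.** *Let $n=N/(2\kappa_N)\ge256\log(2m)$. The construction of Section 3.1 is a normalized reformulation, and the reserve states can be coupled so that it has width $N$. If $g\in\mathcal V$, $\operatorname{osc}(g)\le s$ and $|\lambda|s\le n/8$, then for $x\in S_t$ and $a\in A(x)$,*
$$\mathbb E\big[e^{\lambda(K_t-P)g(x,a)}\mid\mathcal F_t\big]\le2e^{\lambda^2s^2/(4n)}.\tag{8}$$

*Proof.* Condition on $\mathcal F_t$, assume $|S_t|\le N$, and fix a row. A proposal is accepted and equals $y$ with probability $p(y|x,a)/\kappa_N$. The number accepted is therefore binomial with mean at least $n$. Given this number, the accepted states are independent with law $p(\cdot|x,a)$. The reserve state has the same law, so the row has mean $p(\cdot|x,a)$. It sums to one by construction.

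If at least $n/2$ proposals are accepted, Hoeffding's lemma bounds the conditional exponential moment by $e^{\lambda^2s^2/(4n)}$. By the Chernoff bound, the complementary event has probability at most $e^{-n/8}$. Since $|(K_t-P)g|\le s$, that event contributes at most $e^{|\lambda|s-n/8}\le1$. This proves (8).

For the reserve states, take a new infinite stream of common proposals and assign to each row the first proposal it accepts. There are at most $mN$ rows. Count the first $\lceil N/8\rceil$ proposals, together with one state for each row that rejects all of them. This gives
$$\mathbb E[D]\le\lceil N/8\rceil+mNe^{-N/(8\kappa_N)}\le N/8+1+mN(2m)^{-64}.$$
Since $N\ge512\log2$, we have $2\mathbb E[D]+1\le\lfloor N/2\rfloor$. Apply Lemma A.1 to obtain the reserve states. Then $|S_{t+1}|\le\lceil N/2\rceil+\lfloor N/2\rfloor=N$. □

The next lemma applies the usual exponential bound for a maximum in each period. It takes maxima over actions only, which avoids any dependence on the number of states.

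**Lemma A.2.** *Let $K$ be normalized and satisfy (8) with $n\ge256\log(2m)$. Let $\delta\in(0,1]$, let the bounded functions $u$ and $r$ satisfy (1), and let $s>0$ satisfy $s\ge\operatorname{osc}(u)$. Define*
$$W_T=u,\qquad W_t(x)=\min_a\{r(x,a)+\delta K_tW_{t+1}(x,a)\}.$$
*With $\varepsilon=\sqrt{\log(2m)/n}$ and $\lambda=2n\varepsilon/s$, for $x\in S_t$ and either sign,*
$$\mathbb E\big[e^{\pm\lambda(W_t(x)-u(x))}\mid\mathcal F_t\big]\le\exp\Big(\lambda s\varepsilon\sum_{j=1}^{T-t}\delta^j\Big).\tag{9}$$

*Proof.* The choices give $\lambda s\le n/8$ and $2m\,e^{\lambda^2s^2/(4n)}=e^{\lambda s\varepsilon}$. Fix a sign, let $D_t=\pm(W_t-u)$, and let $B_t$ be the right side of (9). The claim is trivial at $t=T$. For $t<T$, comparing the recursion with (1) gives
$$D_t(x)\le\delta\max_a\{\pm(K_t-P)u(x,a)+K_tD_{t+1}(x,a)\}.$$
Hence
$$\begin{aligned}
\mathbb E[e^{\lambda D_t(x)}\mid\mathcal F_t]
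&\le\Big(\sum_a\mathbb E\Big[e^{\pm\lambda(K_t-P)u(x,a)}\sum_yK_t(y|x,a)e^{\lambda D_{t+1}(y)}\,\Big|\,\mathcal F_t\Big]\Big)^{\delta}\\
&\le\big(2m\,e^{\lambda^2s^2/(4n)}B_{t+1}\big)^\delta=B_t .
\end{aligned}$$
The first inequality uses concavity of $z^\delta$, bounds the maximum by a sum, and applies Jensen's inequality to each normalized row. For the second, condition on $\mathcal F_{t+1}$, which fixes $K_t$. Then use the induction hypothesis, followed by (8). □

**Lemma A.3.** *Let $m\ge2$ and $n>0$, and let $k_1,\dots,k_m$ be vectors in a space of dimension at most $n$. Suppose that $(1-\gamma)m$ of them have pairwise $\ell_1$ distances greater than $1/4$. Let $\beta=\min\{1,\sqrt{\log m/(2n)}\}$. There is a coupling of a uniform index $a\in\{1,\dots,m\}$ and a uniform sign vector $\sigma$ such that*
$$\mathbb E\langle k_a,\sigma\rangle\ge\frac\beta8\Big(\frac17-\gamma\Big).$$

*Proof.* Draw $a$ uniformly and generate the signs in order. Let $\hat k(j)$ be a median of $k_a(j)$ given $\sigma_1,\dots,\sigma_{j-1}$. Set $e_j(b)=\operatorname{sign}(k_b(j)-\hat k(j))$ when the difference is nonzero. At ties, use a common value in $[-1,1]$ for which $\mathbb E[e_j(a)\mid\sigma_1,\dots,\sigma_{j-1}]=0$. Such a value exists because $\hat k(j)$ is a median. Given $a$ and the earlier signs, draw $\sigma_j\in\{-1,1\}$ with mean $\beta e_j(a)$.

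Each sign has mean zero given the earlier signs, so $\sigma$ is uniform. Moreover,
$$\mathbb E\langle k_a,\sigma\rangle=\beta\sum_j\mathbb E[(k_a(j)-\hat k(j))e_j(a)]=\beta\,\mathbb E\|k_a-\hat k\|_1 .$$

Let $Q$ be the uniform law on sign vectors. Given $a=b$, the law of $\sigma$ has density $\prod_j(1+\beta e_j(b)\sigma_j)$ with respect to $Q$. By successive conditioning, its second moment under $Q$ is at most $(1+\beta^2)^n\le\sqrt m$.

Let $I$ index the separated vectors. The events $E_b=\{\|k_b-\hat k\|_1\le1/8\}$, for $b\in I$, depend only on $\sigma$ and are disjoint. Two applications of the Cauchy-Schwarz inequality give
$$\mathbb P(a\in I,\ \sigma\in E_a)\le\frac1m\sum_{b\in I}m^{1/4}\sqrt{Q(E_b)}\le m^{-1/4}\le\frac67 .$$
Thus $\|k_a-\hat k\|_1>1/8$ with probability at least $1/7-\gamma$. □

### A.2. Proof of Theorem 3.1

**(i)** Let $\alpha^\star$ be a stationary policy that uses optimal actions, and write $\Phi_t$ for its weights. By (2), $\mathbb E\sum_x\Phi_t(x)\le1$, so the series below converge absolutely. By (1), $r(x,\alpha^\star(x))=u(x)-\delta Pu(x,\alpha^\star(x))$. Also,
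$$\mathbb E\sum_y\Phi_{t+1}(y)u(y)=\mathbb E\sum_x\Phi_t(x)\bar K_tu(x,\alpha^\star(x)).$$
Substituting in (3) and telescoping,
$$\mathbb E[J(\alpha^\star)]=v^\star(x_0)-\sum_{t\ge0}\delta^{t+1}\,\mathbb E\sum_x\Phi_t(x)(P-\bar K_t)u(x,\alpha^\star(x)).$$
The sum vanishes if $K$ covers $p$. By (2), it is nonnegative if $u\ge0$ at all possible successors under $\alpha^\star$. Since $\alpha^\star\in\mathcal A_{\mathbb G}$, this proves all the sufficiency claims.

Conversely, suppose every optimal action at some state $x_0$ can lead to a state with $u<0$. Let each row be a unit mass at an independent draw from $p(\cdot|x,a)$. In period zero only, replace the row by zero if the drawn state has $u<0$. Take $\mathbb G=\mathbb F$ to be the filtration of the draws. From period one onward this is the primal DP with costs $r$, whose value function is $u$. Hence
$$L^{\mathbb F}(v,K)=v(x_0)+\min_a\{r(x_0,a)+\delta Pu^+(x_0,a)\}.$$
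Each term in the minimum exceeds $u(x_0)$. For optimal actions this holds because $Pu^+>Pu$, and for the others it follows from (1). So $L^{\mathbb F}(v,K)>v^\star(x_0)$.

**(ii)** If $v=v^\star$, then $r\ge0$, with equality at optimal actions. Thus $J(\alpha)\ge v^\star(x_0)=J(\alpha^\star)$ for every policy and scenario.

**(iii)** Take $K$ from Proposition A.1. It covers $p$, so (i) gives the left inequality in (5).

In each scenario, $W_0(x_0)$ from Lemma A.2 is the optimal value of the $T$-period DP with transitions $K_t$, costs $r$ and terminal cost $u$. Every $\Phi_t^\alpha$ has total weight one, so every policy satisfies
$$J(\alpha)\ge v(x_0)+W_0(x_0)-\delta^T\Big(\|u\|+\frac{\|r\|}{1-\delta}\Big).\tag{10}$$
By (9) and Jensen's inequality, $\mathbb E[W_0(x_0)]\ge u(x_0)-s\varepsilon\delta/(1-\delta)$, where $\varepsilon=\sqrt{2\kappa_N\log(2m)/N}$. Take expectations in (10), then let $T\to\infty$ and $s\downarrow\operatorname{osc}(u)$. This proves (5).

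The terminated reformulation at the start of Section 4 also covers $p$. Its weights agree with the above through period $T$, and their later totals have mean one and do not depend on the policy. So (10) still holds in expectation, which gives the claim made there.

**(iv)** We may assume that $m$ is even, since replacing an odd $m$ by $m-1$ changes only $c_0$. Let $d=\lfloor\log_2\kappa\rfloor-1$, and let $R$ be a large integer chosen below.

*The transition law.* States have the form $(t,B,z,i)$, where $t\ge0$, $B\in\{0,1\}^d$, $z\in\{-1,1\}^m$ and $i\in\{1,\dots,R\}$. We call $t$ the layer and $B$ the block, and we take $x_0$ in layer zero. Action $a\in\{1,\dots,m\}$ has three effects:

- it moves to the next layer;
- it appends the parity of $a$ to $B$ and drops the oldest bit;
- it draws $(z,i)$ uniformly subject to $z_a=1$.

A layer has $2^{d+m}R$ states, and each transition probability is at most $2^{1-m}/R$. Hence $\kappa_N\le2^{d+1}\le\kappa$.

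Consider costs $c(x,a)=f(x)+g_t(a)$, where $t$ is the layer of $x$ and $f,g_t$ take values in $[0,1]$. Two successors of the same decision share their layer and block, so their values of $v^\star$ differ only through $f$. Thus $\operatorname{osc}(v^\star)\le1$.

Fix $K$ of width $N$, and let $\Gamma$ be the supremum of $v^\star(x_0)-L(0,K)$ over these costs. We test $K$ on three families of costs. We may use random costs and auxiliary randomization, both independent of $K$. By Fubini's theorem, any perfect information policy then satisfies $\mathbb E[v^\star(x_0)-J(\alpha)]\le\Gamma$.

*Step 1: loss of weight.* For an action sequence $\boldsymbol a\in\{1,\dots,m\}^t$, let $\Phi_t^{\boldsymbol a}$ be the weights obtained by following it regardless of the state. Define
$$M_t=\min_{\boldsymbol a}\sum_x\Phi_t^{\boldsymbol a}(x),\qquad\Psi_t=m^{-t}\sum_{\boldsymbol a}\Phi_t^{\boldsymbol a}.$$
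Charge cost one in layers $t,t+1,\dots$ and zero earlier. Follow a sequence attaining $M_t$, which can be chosen $\mathcal F_t$-measurably, and then use a fixed action. By (2), the expected total weight from period $t$ onward is at most $\mathbb E[M_t]$. Since $v^\star(x_0)=\delta^t/(1-\delta)$,
$$\delta^t\,\mathbb E[M_t]\ge\delta^t-(1-\delta)\Gamma.\tag{11}$$

We record three facts about $\Psi_t$. First, $\mathbb E\sum_x\Psi_t(x)\le1$. Second, for $t\ge d$, each block is reached by a fraction $2^{-d}$ of the sequences, so it has $\Psi_t$-weight at least $2^{-d}M_t$. Third, suppose that, given $K$, each action $\alpha_t(x)$ is uniform and the decision rules are independent across periods. Then $\mathbb E[\Phi_t^\alpha\mid K]=\Psi_t$, by induction on $t$.

In the next two steps $f$ vanishes on layer zero, so
$$J(\alpha)=\sum_t\delta^t\sum_x\Phi_t^\alpha(x)\big[g_t(\alpha_t(x))+\delta K_tf(x,\alpha_t(x))\big].\tag{12}$$

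*Step 2: rows that are close.* For $x\in S_t$, write $k_a=K_t(\cdot|x,a)$. Using a fixed rule, choose a maximal collection of disjoint pairs of actions with $\|k_a-k_b\|_1\le1/4$. Let $\gamma(x)$ be the fraction of actions that are paired.

Draw independent uniform actions $b_0,b_1,\dots$, and set
$$g_t(a)=\tfrac\delta2\,\mathbb 1\{a=b_t\},\qquad f(t+1,B,z,i)=\mathbb 1\{z_{b_t}=-1\}.$$
Every action has $g_t(a)+\delta Pf(x,a)=\delta/2$, so $v^\star(x_0)=\delta/(2(1-\delta))$.

At $x\in S_t$, play the partner of $b_t$ if it has one, and play $b_t$ otherwise. Given $K$, this action is uniform and depends only on $b_t$. By (2), $\langle k_{b_t},f\rangle=0$. The bracket in (12) is therefore at most $\delta/4$ when $b_t$ is paired, and it equals $\delta/2$ otherwise. The first and third facts above give
$$\Gamma\ge\frac14\sum_t\delta^{t+1}\,\mathbb E\sum_x\Psi_t(x)\gamma(x).\tag{13}$$

*Step 3: rows that are far apart.* Let $n=4N/2^d$ and $\beta=\min\{1,\sqrt{\log m/(2n)}\}$. Call a block in layer $t$ *sparse* if its successor blocks together contain at most $n$ states of $S_{t+1}$. Each block has at most two predecessors, so these counts sum to at most $2N$. At least half of the blocks are therefore sparse. Let $S_t'$ be the part of $S_t$ in sparse blocks.

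Assign independent uniform signs $\sigma_y$ to all states outside layer zero, and set $f(y)=(1-\sigma_y)/2$ and $g_t=0$. A layer has at most $2^dm$ distinct transition laws, and each satisfies $\mathbb E[(P\sigma)^2]\le1/R$. The expected maximum of $|P\sigma|$ over a layer is thus at most $\eta:=\sqrt{2^dm/R}$. It follows that
$$\mathbb E[v^\star(x_0)]\ge\frac{\delta(1-\eta)}{2(1-\delta)}.$$

At $x\in S_t'$, the rows are supported on a common set of at most $n$ states. The unpaired rows are pairwise more than $1/4$ apart, by maximality. Draw the action from its conditional law given the signs on that set, under the coupling of Lemma A.3. At other states draw a uniform action independently of the signs.

Given $K$, every action is uniform. The period $t$ decisions depend only on the signs in layer $t+1$ and on fresh randomization, so different periods are independent. The bracket in (12) equals $\frac\delta2(\|k_a\|_1-\langle k_a,\sigma\rangle)$. Its first part, weighted by $\Phi_t^\alpha$ and summed over $x$, has expectation $\frac\delta2\,\mathbb E\sum_y\Psi_{t+1}(y)\le\frac\delta2$. Lemma A.3 now gives
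$$\Gamma+\frac{\eta}{1-\delta}\ge\frac\beta{16}\sum_t\delta^{t+1}\,\mathbb E\sum_{x\in S_t'}\Psi_t(x)\Big(\frac17-\gamma(x)\Big).\tag{14}$$

*Step 4: combining the tests.* Add (13) and (14). The terms in $\gamma$ have a nonnegative sum, and $\sum_{x\in S_t'}\Psi_t(x)\ge M_t/2$ for $t\ge d$. Hence
$$2\Gamma+\frac\eta{1-\delta}\ge\frac{\beta\delta}{224}\sum_{t\ge d}\delta^t\,\mathbb E[M_t].\tag{15}$$

Suppose $(1-\delta)\Gamma<\delta^d/4$. By (11), $\delta^t\mathbb E[M_t]\ge\delta^t/2$ whenever $\delta^t\ge\delta^d/2$. The sum of $\delta^t$ over such $t\ge d$ is at least $\delta^d/(2(1-\delta))$. The right side of (15) is thus at least $\beta\delta^{d+1}/(896(1-\delta))$.

Choose $R$ so that $\eta\le\beta\delta^{d+1}/1792$. This choice does not depend on $K$. We obtain
$$\Gamma\ge\frac{\beta\,\delta^{d+1}}{3584(1-\delta)},$$
and the same inequality is immediate if $(1-\delta)\Gamma\ge\delta^d/4$. Finally, $d+1\le\log_2\kappa$ and $2^d\ge\kappa/4$, so $\beta\ge32^{-1/2}\min\{1,\sqrt{\kappa\log m/N}\}$. Any cost function with gap at least $\Gamma/2$ satisfies (6). □

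### A.3. Proof of Theorem 4.1

Let $n=N/(2\bar\kappa)$. The proofs of unbiasedness and of (8) use only the law of a single row, so they apply here.

*Size.* A row needs its reserve state with probability at most $e^{-n}$. Hence
$$\mathbb E|S_{t+1}|\le\lceil N/2\rceil+me^{-n}\,\mathbb E|S_t|,$$
where $S_0$ is now the set of starting states. Since $|S_0|\le\ell\le N$ and $me^{-n}\le2^{-256}$, induction gives $\mathbb E|S_t|\le N$.

*An order statistic inequality.* Let $g\in\mathcal V$, and let $\nu\le\bar\kappa q$ be a probability law. Let $Y_1,\dots,Y_\ell$ be independent with law $q$, and let $g_{(1)}\le g_{(2)}$ be the two smallest of the $g(Y_i)$. Put $b=\min_{i<\ell}g(Y_i)$. Then
$$\sum_y\nu(y)g(y)\ge b-\bar\kappa\sum_yq(y)(b-g(y))^+ .$$
We have $b=g_{(1)}+(b-g(Y_\ell))^+$. By exchangeability, $\mathbb E(b-g(Y_\ell))^+=\mathbb E[g_{(2)}-g_{(1)}]/\ell$. Taking expectations,
$$\sum_y\nu(y)g(y)\ge\mathbb E[g_{(1)}]-\frac{\bar\kappa-1}{\ell}\,\mathbb E[g_{(2)}-g_{(1)}]\ge\mathbb E[2g_{(1)}-g_{(2)}].\tag{16}$$

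*Validity.* Let $w_t$ solve (7) with $P$ in place of $K_t$. Since $K_t$ is unbiased and independent of $U_{t+1}$, backward induction gives $\mathbb E[U_t(x)]\le w_t(x)$.

Under any nonanticipative policy, the law $\nu$ of $x_j$ satisfies $\nu\le\bar\kappa q$ for $j\ge1$. Applying (16) conditionally on the function $U_0$,
$$\mathbb E\sum_{t<T}\delta^tr(x_{j+t},a_{j+t})\ge\sum_y\nu(y)w_0(y)\ge\mathbb E\sum_y\nu(y)U_0(y)\ge H\,\mathbb E[\hat\rho].\tag{17}$$
We use (17) with $j=1,T+1,2T+1,\dots$.

If $\delta=1$, the expected partial sums of $r$ and $c$ differ by at most $\operatorname{span}(v)$. This proves the first claim of (i). It also gives $\mathbb E[\hat\rho]\le\rho^\star$, because a policy attaining the minimum in the optimality equation has average cost $\rho^\star$.

If $\delta<1$, take an optimal policy and multiply (17) by $\delta^j$. Summing over these $j$ and adding period zero gives
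$$u(x_0)\ge\min_ar(x_0,a)+\frac{\delta}{1-\delta}\mathbb E[\hat\rho],$$
which is the left inequality in (ii).

*Accuracy.* If $\delta=1$, put $\rho_0=\rho^\star$ and $u=h-v$. If $\delta<1$, put $\rho_0=0$ and $u=v^\star-v$. In both cases (1) holds with $r-\rho_0$ in place of $r$. Let $W$ be the corresponding recursion of Lemma A.2, with any $s>\operatorname{span}(u)$. Write
$$D=W_0-u,\qquad\rho_1=\rho_0+(1-\delta)\inf u .$$
Because the rows are normalized, $W_0-(U_0-H\rho_0)$ lies between $\delta^T\inf u$ and $\delta^T\sup u$. It follows that $|U_0-H\rho_1-D|\le s$. For the starting states $Y_i$, this gives
$$H\hat\rho\ge H\rho_1-3s-2\max_i(-D(Y_i))-\max_iD(Y_i).$$
By (9) and Jensen's inequality, each maximum has expectation at most $s\varepsilon H+\lambda^{-1}\log\ell$. Here $\lambda^{-1}=s\varepsilon/(2\log(2m))\le s\varepsilon$. Letting $s\downarrow\operatorname{span}(u)$,
$$\mathbb E[\hat\rho]\ge\rho_1-3\Delta\operatorname{span}(u).$$

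For $\delta=1$ this is the estimate in (i). If $v=h$, then $\min_ar(x,a)=\rho^\star$ in every state, so $U_0\equiv T\rho^\star$ and $\hat\rho=\rho^\star$.

For $\delta<1$, (1) gives $u(x_0)\le\min_ar(x_0,a)+\delta\sup u$. Therefore
$$v^\star(x_0)-\mathbb E[\hat v]\le\delta\operatorname{span}(u)+\frac{3\delta\Delta}{1-\delta}\operatorname{span}(u).$$
Since $1-\delta\le1/H\le\Delta$, the estimate in (ii) follows. □
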